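# Optimal Batch Variance Is ∃ℝ-Complete for Batches of Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a set of vectors can be estimated without bias from a random batch, by dividing each sampled vector by its expected count. Mariet et al. asked which distribution over batches of size $k$ minimizes the variance of this estimate, and showed that recognizing valid second-order marginals is NP-hard. That obstacle disappears when $k$ is fixed, but we show that the optimization problem remains as hard as solving polynomial equations over the reals. With or without replacement, deciding whether zero variance is achievable is ∃ℝ-complete for $k=3$ in dimension at least 3, and for every fixed $k\ge4$ in dimension at least 4. For $k=2$ in dimension at least 2, the same question is NP-complete. We also construct integer data sets in $\mathbb R^3$ whose unique optimal distribution over triples cannot be expressed by radicals, or has doubly exponentially small probabilities. The ∃ℝ-hardness concerns exact optimization and, for $k=3$, multiplicative approximation. It does not cover additive approximation.

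## 1. Introduction and related work

Stochastic gradient methods and sample surveys both replace the mean of many vectors by an estimate computed from a few of them. Dividing each sampled vector by its expected count makes the estimate unbiased [11] and leaves the distribution of the batch free to be optimized. For batches of one point, the best choice is importance sampling.

Mariet, Robinson, Smith, Sra and Jegelka [12] study larger batches. They express the variance through first- and second-order counts, and give closed-form optima for independent draws and for a relaxation of sampling without replacement. They also prove that recognizing valid counts is NP-hard when the batch contains half of the ground set. This blocks one approach to the optimization problem, but does not determine its complexity. For a fixed batch size, valid counts are recognized by a linear program of polynomial size. We therefore ask: *how hard is it to find the best distribution when batches are so small that all of them can be listed?*

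The closest earlier results prescribe the first-order counts. The best design is then the solution of a linear program with one variable per batch [7, 10]. Zhang [16] and Rao and Zhang [15] prove that the related problem of minimizing the covariance of a random signed sum with prescribed marginals is NP-hard. With prescribed rational marginals, however, the zero-variance question lies in NP, because a basic solution of the linear program is a short certificate. Chauvet et al. [4] do optimize the first-order marginals, using an approximation of the variance.

We show that optimizing the first-order counts leads to the class ∃ℝ. This class consists of the problems that reduce in polynomial time to deciding whether integer polynomial equations and inequalities have a real solution. It contains NP, is widely believed to be larger, and lies in PSPACE [3]. A recent preprint places it in the counting hierarchy [14]. We know of no earlier ∃ℝ-hardness result for sampling designs.

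We reduce from the problem ETR-INV of Abrahamsen, Adamaszek and Miltzow [1], and borrow their idea of simulating multiplication by inversion (see also [2]). Linear systems have been encoded by weights on triangles in [6], and by triangulated tubes in [8]. The linear part of our construction is a variant of that idea. The new ingredient is a gadget that extracts a nonlinear equation from the reweighting itself. Our universality theorem follows the pattern of those for point configurations [13] and three-player games [5].

**Contributions.** For sampling with or without replacement, we prove:

- Deciding whether zero variance is achievable is ∃ℝ-complete for $k=3$, $d\ge3$, and for fixed $k\ge4$, $d\ge4$.
- For $k=2$, $d\ge2$, it is NP-complete. So three is the smallest batch size at which this question is ∃ℝ-hard, unless NP = ∃ℝ.
- For $k=d=3$, approximating the optimal variance within any multiplicative factor is ∃ℝ-hard.
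- For $k=d=3$, the optimal marginals can generate any real number field, and the set of optimal distributions can be homeomorphic to any nonempty finite simplicial complex.

**Notation.** A ground set is a list of nonzero vectors $x_1,\dots,x_n\in\mathbb Q^d$ with mean $\mu$. As in [12], $\mathcal P_{n,k}$ denotes the distributions over multisets of $k$ indices, and $\mathcal Q_{n,k}\subseteq\mathcal P_{n,k}$ those that never repeat an index. The multiplicity of $i$ in a batch $S$ is $c_i(S)$, and $\bar c_i=\mathbb E_{S\sim p}[c_i(S)]$. We consider only distributions with every $\bar c_i>0$.

## 2. Zero variance and first-order counts

The estimate and its variance are

$$\mu_p(S)=\frac1n\sum_{i=1}^n\frac{c_i(S)}{\bar c_i}\,x_i,\qquad \operatorname{Var}(p)=\mathbb E\|\mu_p(S)\|^2-\|\mu\|^2. \tag{1}$$

Minimizing $\operatorname{Var}(p)$ is the problem posed in [12]. We call $p$ *exact* if $\operatorname{Var}(p)=0$, that is, if $\mu_p(S)=\mu$ for every batch in its support. Let $\mathrm{ZeroVar}(k,d)$ be the problem of deciding whether a ground set in $\mathbb Q^d$ has an exact distribution with batch size $k$.

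**Theorem 1.** *Fix $k$ and $d$. Over either $\mathcal P_{n,k}$ or $\mathcal Q_{n,k}$, the problem $\mathrm{ZeroVar}(k,d)$ is*

1. *solvable in polynomial time if $k=1$;*
2. *NP-complete if $k=2$ and $d\ge2$;*
3. *∃ℝ-complete if $k=3$ and $d\ge3$, or if $k\ge4$ and $d\ge4$.*

*Hardness holds for integer vectors written in unary. In case 3, deciding whether some $p$ has variance at most a given rational threshold is also ∃ℝ-complete.*

For $d\ge4$, this classifies the zero-variance question at every fixed batch size. In case 3, it excludes any efficiently constructible mixed-integer linear formulation, unless NP = ∃ℝ. Fixing the $\bar c_i$ leaves a linear program of polynomial size, so the difficulty lies entirely in choosing the first-order counts. All proofs are in Appendix A.

### 2.1 Batches of size two have rational solutions

When $k=2$, the support of $p$ is a graph. If $p$ is exact, the reweighted vectors $x_i/\bar c_i$ take at most two values on each component, which keeps the problem combinatorial.

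**Proposition 2.** *If a ground set has an exact distribution in $\mathcal P_{n,2}$, it has one with rational probabilities of polynomial bit length. Deciding whether one exists is strongly NP-hard for $d=2$. Both statements also hold for $\mathcal Q_{n,2}$.*

### 2.2 Batches of size three encode polynomial equations

An *inversion system* has variables ranging over $[4,16]$ and two kinds of constraints:

- linear equations and weak inequalities, with integer coefficients written in unary;
- *inversions* $XY=64$.

It is ∃ℝ-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ [1, Theorem 7]. Multiplying the variables by 8 shows that feasibility of inversion systems is ∃ℝ-hard.

**Proposition 3.** *Given an inversion system $\Phi$, one can construct in polynomial time a ground set in $\mathbb Z^3$, with mean zero and entries polynomial in the size of $\Phi$, such that:*

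*(a) Every exact distribution in $\mathcal P_{n,3}$ lies in $\mathcal Q_{n,3}$. These distributions are in bijection with the solutions of $\Phi$. The bijection and its inverse are given by rational functions over $\mathbb Q$ whose denominators do not vanish on these sets.*

*(b) If $\Phi$ has no solution, then $\inf_{p\in\mathcal P_{n,3}}\operatorname{Var}(p)>0$.*

The items in the construction are the arcs of a directed graph drawn in $\mathbb R^3$. Arc $i$ has a displacement vector $e_i$ and a capacity $a_i$, and $x_i=a_ie_i$. A distribution gives it the *scale* $t_i=a_i/\bar c_i$.

A directed triangle is a batch with zero error exactly when its three scales agree. Triangles therefore propagate scales, and they share capacities in a way that expresses linear constraints. Two parallel arcs $f,g$ and a reverse arc $h$ have zero error when $t_f+t_g=t_h$, and this batch consumes capacity in the ratio $t_f:t_g:t_h$. By tying together the scales of two such batches, we force

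$$\frac{64-X}{64+X}=\frac{Y-1}{Y+1}, \tag{2}$$

which is equivalent to $XY=64$. Each half of this gadget can be bypassed at a few exceptional scale ratios. We choose the halves so that each excludes the exceptions of the other.

**Corollary 4.** *For $k=d=3$, with or without replacement, it is ∃ℝ-hard to distinguish $\inf_p\operatorname{Var}(p)=0$ from $\inf_p\operatorname{Var}(p)>0$. Hence it is ∃ℝ-hard to approximate this value within any multiplicative factor.*

Since $\mu=0$, the corollary also applies to the second-moment objective used in [12].

### 2.3 Larger batches need only one more dimension

For $k>3$, we add $k-3$ items that an exact distribution must include in every batch.

**Lemma 5.** *Fix $k\ge4$. The ground set of Proposition 3 can be embedded in $\mathbb Z^4$ and extended in polynomial time by $k-3$ integer vectors with polynomially bounded entries, so that the following holds. The exact distributions with batch size $k$ are precisely those obtained by adding all the new items to an exact batch of three old items.*

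## 3. Examples

Proposition 3 preserves whole solution sets. It therefore yields limits on optimal distributions that need no complexity assumption.

**Theorem 6.** *Let $W\subset\mathbb R^m$ be a nonempty compact set defined by a finite conjunction of integer polynomial equations and weak inequalities. There is a ground set in $\mathbb Z^3$ whose minimum-variance distributions with batch size three, with or without replacement, form a set homeomorphic to $W$. The homeomorphism and its inverse are rational over $\mathbb Q$, and the point of $W$ is a rational function over $\mathbb Q$ of the first-order counts alone.*

**Corollary 7.** *With batch size three, each of the following occurs for some ground set in $\mathbb Z^3$.*

*(a) For any given real algebraic number $\alpha$, the optimal distribution is unique and its first-order counts generate the field $\mathbb Q(\alpha)$.*

*(b) The set of optimal distributions is homeomorphic to any given nonempty finite simplicial complex.*

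*(c) For any $m$, the optimal distribution is unique and gives some batch a probability in $(0,2^{-2^m})$.*

*(d) For any sufficiently large $m$, we have $0<\inf_p\operatorname{Var}(p)<2^{-2^m}$.*

*In (c) and (d), $n=O(m)$ and the entries are polynomial in $m$.*

The marginals in Propositions 4 and 5 of [12] are computed from the data by arithmetic, comparisons and square roots. Taking $\alpha$ to be the real root of $\xi^5-\xi-1$, which is not solvable by radicals, shows that no such formula gives the true optimum for $k=3$, even with roots of higher order. By (c), writing the optimal probabilities as fractions can take exponentially many bits.

For a small instance, apply the construction to $Y=2X$, $XY=64$. It produces 462 integer vectors in $\mathbb R^3$ with a unique optimal distribution. Two of its inclusion probabilities have ratio $(16+\sqrt2)/21$.

## 4. Conclusion and future work

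Optimal batch selection is ∃ℝ-complete at batch size three, although valid marginals are easy to recognize there. The cause is that the distribution determines both which batches occur and how their items are weighted.

Our classification leaves open $d=2$ with $k\ge3$, and $d=3$ with $k\ge4$. For $k=2$, the problem with a general variance threshold is NP-hard and lies in ∃ℝ, and we do not know its exact complexity. Finally, our instances are highly structured, and by Corollary 7(d) their variance gaps can be extremely small. They do not exclude good additive approximations, or good performance of learned distributions on typical data.

## Appendix A. Proofs

### A.1 Batches of size two

*Proof (Proposition 2).* Let $p$ be exact, and put $T=\sum_ix_i$ and $y_i=x_i/\bar c_i$. View the support as a graph, possibly with loops. Every edge $\{i,j\}$ satisfies $y_i+y_j=T$.

If the edges of a component $C$ have total probability $\rho_C$, then $\sum_{i\in C}x_i=\rho_CT$. When $T\ne0$, this determines $\rho_C$. When $T=0$, rescaling the probabilities within a component preserves exactness, so we may take all $\rho_C$ equal.

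If $C$ is not bipartite, then $y_i=T/2$ throughout $C$. Otherwise $y_i$ is constant on each side $A$. Since $\sum_{i\in A}\bar c_i=\rho_C$, this constant is $\rho_C^{-1}\sum_{i\in A}x_i$. As $x_i\neq0$, the equation $x_i=\bar c_iy_i$ shows that $\bar c_i$ is rational of polynomial bit length. With these counts fixed, the exact distributions form a nonempty polytope with a rational description of polynomial size. Any vertex has the required form.

For hardness we use 3-Partition, which is strongly NP-complete [9]. The input is a list of integers $b_1,\dots,b_{3m}\in(\beta/4,\beta/2)$ with sum $m\beta$. The question is whether they split into $m$ groups of sum $\beta$. Take

$$x_i=(0,b_i)\quad(i\le3m),\qquad x'_j=(j,-\beta)\quad(j\le m).$$

Then $T=(J,0)$ with $J=m(m+1)/2$.

In an exact distribution, the second coordinate forces every batch to contain one $x_i$ and one $x'_j$. The first coordinate then gives $\bar c'_j=j/J$, and the second gives $\bar c_i=b_ij/(\beta J)$. Hence each $i$ has a unique partner $j$. The counts of the partners of $j$ sum to $\bar c'_j$, so their values $b_i$ sum to $\beta$.

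Conversely, given a partition, assign probability $b_ij/(\beta J)$ to the batch $\{x_i,x_j'\}$ whenever $i$ is in group $j$. This distribution is exact and repeats no item. ∎

### A.2 Construction of the ground set

**Normal form.** For each variable $X$ of $\Phi$, add a variable $\bar X$ and the constraints

$$X+\bar X=20,\qquad X\le16,\qquad\bar X\le16.$$

These enforce $X,\bar X\in[4,16]$. Substituting $\bar X-20$ for $-X$, write each linear constraint as $\sum_v\lambda_vv=\beta$ or $\sum_v\lambda_vv\le\beta$. Here $v$ ranges over the variables and their complements, and the $\lambda_v$ are nonnegative integers.

We may assume $\lambda\ne0$ and $\beta>0$. Any other constraint is either vacuous and can be dropped, or unsatisfiable and can be replaced by $X=1$.

We now build a directed multigraph with positive integer capacities.

**Petals.** The following cycles, called *petals*, share one root vertex and are otherwise disjoint.

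- Each linear equation gives a directed hexagon, and each linear inequality a directed triangle. All arcs of this petal have capacity $\beta$.
- The $j$-th inversion $XY=64$, for $j\ge1$, gives two *gadget hexagons*. Each of their edges carries two forward arcs $f,g$ and one backward arc $h$, with the capacities below.

| Hexagon | $a_f$ | $a_g$ | $a_h$ | Traversed forward by | Traversed backward by |
|---|---|---|---|---|---|
| first | 84 | 164 | 128 | $\bar X$ and $U_j$ | none |
| second | 19 | 2 | 21 | $V_j$ | $\bar Y$ |

Here $U_j$ and $V_j$ are new variables. Every variable $v$, including these, receives a closed walk from the root. The walk goes $\lambda_v$ times forward around each linear petal, and once around each gadget hexagon assigned to $v$ in the table. Its length $L_v$ is a multiple of 3 and is at least 6. Any three cyclically consecutive vertices of the walk are distinct.

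**Colors and sinks.** The variables $U_j,V_j$ have color $j$. All other variables, and the linear petals, have color 0. Each color has a *sink*, which is a directed triangle on three new vertices. Its arcs have capacity $200\sum_vL_v/3$, summed over the variables of that color.

**Tubes.** Fix a variable with walk $(u_s)_{s\in\mathbb Z_L}$. Let $r_s$, with $s$ read modulo 3, be the vertices of the sink of its color. Add new vertices $(w_s)_{s\in\mathbb Z_L}$ and, for each $s$, five *inner arcs* of capacity 200:

$$w_s\to u_s,\qquad u_{s+1}\to w_s,\qquad w_s\to w_{s+1},\qquad w_{s+1}\to r_s,\qquad r_s\to w_s.$$

These arcs create the directed *tube triangles*

$$A_s=(u_s,u_{s+1},w_s),\quad B_s=(w_s,w_{s+1},u_{s+1}),\quad C_s=(w_s,w_{s+1},r_s),\quad D_s=(r_s,r_{s+1},w_{s+1}).$$

The tube has the color of its variable. In the order listed, the five inner arcs lie in the pairs

$$(A_s,B_{s-1}),\quad(A_s,B_s),\quad(B_s,C_s),\quad(C_s,D_s),\quad(C_s,D_{s-1}). \tag{3}$$

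**Lemma 8.** *The only triangles of the underlying simple graph are the tube triangles, the sinks and the triangular petals.*

*Proof.* No edge joins a petal to a sink, or one sink to another. So a triangle containing no vertex $w_s$ is a sink or a petal.

The neighbors of $w_s$ are $u_s,u_{s+1},w_{s+1},r_s,r_{s-1},w_{s-1}$. In this order they form a 6-cycle, whose edges give the six tube triangles at $w_s$. This cycle has no chord. Indeed, $L\ge6$, three consecutive vertices of $(u_s)$ or of $(r_s)$ are distinct, and petals are not adjacent to sinks. ∎

Each of these triangles has an edge carrying a single arc, so it can be a directed cycle only in the stated orientation.

**Vectors.** Let $N$ be the number of vertices. We choose a position $\varphi(u)\in\{0,\dots,N^6\}^3$ for each vertex so that the edge vectors of every forest with at most three edges are linearly independent.

It suffices to treat the three-edge forests of the complete graph, of which there are at most $N^6$. The determinant of such a forest is a nonzero polynomial in at most 18 coordinates, of degree at most one in each. Fix the coordinates one at a time. At each step, at most one value makes a given determinant vanish identically. So a value that keeps all of them nonzero exists and can be found in polynomial time.

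For an arc $i$ from $u$ to $u'$, set

$$e_i=\varphi(u')-\varphi(u),\qquad x_i=a_ie_i.$$

The arcs split into closed walks of constant capacity. These are the cycles around petals and sinks, and three walks per tube: the ring $(w_s)$, the zigzag $w_s\to u_s\to w_{s-1}$, and the zigzag $w_{s+1}\to r_s\to w_s$. Hence $\sum_ix_i=0$, whether or not $\Phi$ has a solution.

**Lemma 9.** *Suppose $\sum_{i\in I}m_ie_i=0$, where $1\le|I|\le3$ and every $m_i>0$. Then either $I$ is a directed triangle and the $m_i$ are equal, or $I$ lies on one edge of a gadget hexagon and $m_f+m_g=m_h$, with absent arcs counted as zero.*

*Proof.* If the underlying edges form a forest, the coefficients must cancel on each edge separately. Each edge then carries two opposite arcs of $I$, so there is only one edge, and it is a gadget edge. Otherwise the edges form a triangle. Their vectors have rank two, and up to scaling their only dependency is the sum around the cycle. ∎

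### A.3 Triangles enforce the linear constraints

A *mass assignment* is a family of numbers $m_{S,i}\ge0$, indexed by batches $S$ of size three and arcs $i\in S$, such that $\sum_Sm_{S,i}=a_i$ for every $i$. It is *balanced* if $\sum_im_{S,i}e_i=0$ for every $S$.

A distribution $p$ with scales $t_i=a_i/\bar c_i$ defines the mass assignment

$$m_{S,i}=p(S)\,c_i(S)\,t_i. \tag{4}$$

Since $\mu=0$,

$$\Big\|\sum_im_{S,i}e_i\Big\|^2=n^2p(S)^2\|\mu_p(S)\|^2\le n^2\operatorname{Var}(p). \tag{5}$$

Thus exact distributions give balanced assignments.

In a balanced assignment, Lemma 9 applies to the arcs of positive mass in each $S$. Define the *mass of a triangle* as the sum of the common value $m_{S,i}$ over all $S$ whose arcs of positive mass form that triangle.

**Lemma 10.** *In a balanced assignment, there are numbers $z_v$ such that:*

1. *In the tube of $v$, every $A_s$ and $C_s$ has mass $z_v$, and every $B_s$ and $D_s$ has mass $200-z_v$.*
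2. *The values $z_v$ of color 0 satisfy all linear constraints. The mass of a triangular petal is the slack of its inequality.*
3. *For the $j$-th inversion $XY=64$, we have $z_{U_j}=100+z_X$ and $z_{V_j}=20-z_Y$.*
4. *Each sink has mass $\sum_vz_vL_v/3$, summed over its color.*

*In particular, $4\le z_v\le116$, so every tube triangle has positive mass.*

*Proof.* By Lemmas 8 and 9, the capacity of an arc outside the gadget hexagons equals the total mass of the triangles containing it. So the two masses in each pair of (3) add up to 200, which gives statement 1.

An arc of a linear petal lies in $\lambda_v$ triangles $A_s$ of the tube of $v$, and also in the petal itself if that is a triangle. This gives statement 2. A sink arc lies in the sink and in $L_v/3$ triangles $D_s$ of each tube of its color. This gives statement 4.

On a gadget edge, the capacity not used by triangles is used by batches with $m_f+m_g=m_h$. Therefore

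$$84+164-z_{\bar X}-z_{U_j}=128,\qquad 19+2-z_{V_j}=21-z_{\bar Y}.$$

Together with $z_{\bar X}=20-z_X$ and $z_{\bar Y}=20-z_Y$, these give statement 3. ∎

From now on we write $X$ for $z_X$.

### A.4 Reweighting enforces the inversions

*Proof (Proposition 3(a)).* Let $p$ be exact. By (4), all arcs of a batch in the support have positive mass, and the three arcs of a triangle batch have equal scales.

Every tube triangle has positive mass. By (3), all inner arcs of a tube therefore have the same scale, which is also the scale of the arcs of its sink. So each color $j$ has a single scale $\sigma_j$. We say that a tube *uses* a petal arc if the arc occurs in a batch of the support on one of the tube's triangles. Such an arc has the scale of the tube's color.

All other batches in the support lie on a single gadget edge. There are five possibilities, each with a condition for zero error:

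| Batch | $fgh$ | $ffh$ | $fhh$ | $ggh$ | $ghh$ |
|---|---|---|---|---|---|
| Condition | $t_f+t_g=t_h$ | $t_f=t_h/2$ | $t_f=2t_h$ | $t_g=t_h/2$ | $t_g=2t_h$ |

If $t_f+t_g=t_h$ and $t_f\ne t_g$, then the last four conditions all fail.

Fix the $j$-th inversion $XY=64$ and put $\tau=\sigma_j/\sigma_0$.

*First hexagon, assuming $\tau\notin\{1/4,1,4\}$.* Consider any of its edges. The tubes of $\bar X$ and $U_j$ have different scales, so they use disjoint nonempty subsets of $\{f,g\}$. Since $z_{U_j}>84=a_f$, the tube of $U_j$ uses $g$, and that of $\bar X$ uses $f$. Hence $t_f=\sigma_0$ and $t_g=\sigma_j$.

The capacities left on $f$ and $g$ are $64+X$ and $64-X$. Both are positive, so both arcs occur in single-edge batches. If $fgh$ did not occur, we would have $t_f,t_g\in\{t_h/2,2t_h\}$, contrary to the assumption on $\tau$. So $fgh$ occurs, and it is the only single-edge batch on this edge. By (4),

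$$p(fgh)=\frac{64+X}{\sigma_0},\qquad\tau=\frac{64-X}{64+X}. \tag{6}$$

*Second hexagon, assuming $\tau\notin\{1/2,2\}$.* Consider any of its edges. The tube of $\bar Y$ uses $h$, so $t_h=\sigma_0$. Since $z_{V_j}\ge4>a_g$, the tube of $V_j$ uses $f$, so $t_f=\sigma_j$.

Since $z_{V_j}\le16<a_f$, the arc $f$ also occurs in a single-edge batch. By the assumption on $\tau$, that batch is $fgh$. Hence $t_g=\sigma_0-\sigma_j\ne\sigma_j$. It follows that the tube of $V_j$ does not use $g$, and that $fgh$ is the only single-edge batch on this edge. The capacities left on $f$ and $h$ are $Y-1$ and $Y+1$, so

$$p(fgh)=\frac{Y+1}{\sigma_0},\qquad\tau=\frac{Y-1}{Y+1}. \tag{7}$$

*Removing the assumptions.* The two exceptional sets are disjoint, so at least one of (6) and (7) holds. As $X,Y\in[4,16]$, either one gives $\tau\in[3/5,15/17]$. This interval avoids both exceptional sets, so both arguments apply. We obtain (2), and hence $XY=64$. Together with Lemma 10, this shows that the masses of $p$ solve $\Phi$.

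*The solution determines $p$.* Given a solution of $\Phi$, set $\tau_0=1$ and $\tau_j=(Y-1)/(Y+1)$. Define weights $\omega$ on batches as follows.

- A triangle of color $j$, with the arcs identified above, has weight $M/\tau_j$, where $M$ is the mass prescribed by Lemma 10.
- The batch $fgh$ has weight $64+X$ on each edge of a first hexagon, and $Y+1$ on each edge of a second hexagon.
- All other batches have weight zero.

The preceding argument shows that an exact distribution with these masses equals $\omega/\sigma_0$. It is therefore $\omega/Z$, where $Z=\sum_S\omega(S)\ge200$. No batch in its support repeats an item.

*Every solution arises.* Starting from a solution, let $\omega_i$ be the total weight of the batches containing arc $i$. For an arc of color $j$ outside the gadget hexagons, the masses of its triangles add up to $a_i$, so $\omega_i=a_i/\tau_j$.

For the gadget arcs, write $\tau=\tau_j$. By (2), $\tau(64+X)=64-X$. On the first hexagon,

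$$\omega_f=(20-X)+(64+X)=84,\qquad\omega_g=\frac{100+X}{\tau}+64+X=\frac{164}{\tau},\qquad\omega_h=64+X=\frac{128}{1+\tau}. \tag{8}$$

On the second hexagon,

$$\omega_f=\frac{20-Y}{\tau}+Y+1=\frac{19}{\tau},\qquad\omega_g=Y+1=\frac{2}{1-\tau},\qquad\omega_h=(20-Y)+(Y+1)=21.$$

Under $p=\omega/Z$, the scales are $t_i=Za_i/\omega_i$. So every triangle batch of color $j$ has all three scales equal to $Z\tau_j$. The triple $(t_f,t_g,t_h)$ equals $Z(1,\tau,1+\tau)$ on the first hexagon and $Z(\tau,1-\tau,1)$ on the second. Every batch in the support thus has zero error, and $p$ is exact.

The map from solutions to $\omega/Z$ is rational over $\mathbb Q$, with nonvanishing denominators. Its inverse is read from the tube of each variable:

$$X=\frac{200\,p(C_0)}{p(B_0)+p(C_0)}.\qquad∎$$

### A.5 A zero infimum is attained

*Proof (Proposition 3(b)).* Suppose $\operatorname{Var}(p^\nu)\to0$. The probabilities and the masses (4) are bounded, so we may assume that all of them converge. By (5), the limiting mass assignment is balanced, and Lemma 10 applies to it. We must show that no count $\bar c_i$ tends to zero.

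Call two arcs *linked* if both have positive limiting mass in the same batch, and extend this relation transitively. By (4), the ratio of the scales of two linked arcs has a finite positive limit. All tube triangles have positive mass, so the arcs of one color outside the gadget hexagons are linked. Now consider the $j$-th inversion.

- On an edge of the second hexagon, $h$ is linked to color 0 through the tube of $\bar Y$. Since $a_g<z_{V_j}<a_f$, the arc $f$ is linked both to color $j$ and to $h$. Hence colors $j$ and $0$ are linked.
- On an edge of the first hexagon, $g$ is linked to color $j$ because $z_{U_j}>a_f$. It is also linked to $h$, because the two tubes have total mass $120<a_g$.
- Every other gadget arc has positive mass in some batch. By Lemma 9, it is linked to a tube or to the arc $h$ on its edge.

So all arcs are linked, and all ratios $\bar c_i/\bar c_{i'}$ stay bounded. The counts sum to 3, so each is bounded away from zero. By continuity of (1), the limit of $p^\nu$ is exact. By part (a), $\Phi$ has a solution. ∎

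Corollary 4 follows from the two parts of Proposition 3.

### A.6 Larger batches

*Proof (Lemma 5).* Let $m=k-3$ and $\mathcal C=\{c\in\mathbb Z_{\ge0}^m:\sum_lc_l\le k\}$. We first choose two vectors $\eta,\zeta$ that depend only on $k$.

By avoiding finitely many hyperplanes, choose $\eta\in\mathbb Z_{>0}^m$ such that

$$\sum_l\eta_l(c_l/\gamma_l-1)\ne0\quad\text{for all distinct }c,\gamma\in\mathcal C\text{ with every }\gamma_l>0. \tag{9}$$

Call $\gamma\in\mathbb R_{>0}^m$ *admissible* if it is the mean of a distribution on $\mathcal C$ whose support satisfies $\sum_l\eta_l(c_l/\gamma_l-1)=0$. Suppose two such distributions have the same support, with means $\gamma$ and $\gamma'$. Averaging the equation of each under the other and adding gives

$$\sum_l\eta_l\Big(\frac{\gamma_l'}{\gamma_l}+\frac{\gamma_l}{\gamma_l'}-2\Big)=0,$$

so $\gamma=\gamma'$. There are therefore finitely many admissible vectors. By avoiding finitely many hyperplanes and then scaling, choose $\zeta\in\mathbb Z^m$ such that

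$$\Big|\sum_l\zeta_l(c_l/\gamma_l-1)\Big|\ge1\quad\text{for all admissible }\gamma\text{ and all }c\in\mathcal C\setminus\{\gamma\}. \tag{10}$$

Put $\Lambda=1+\sum_i\|x_i\|_1$. The new ground set consists of the old items $(x_i,0)$ and the new items $(\Lambda\zeta_l,0,0,\eta_l)$. Adding all new items to an exact batch of three old items clearly gives an exact distribution.

Conversely, let $p$ be exact with batch size $k$. Let $c(S)\in\mathcal C$ record the counts of the new items, and let $\gamma$ be its mean. The fourth coordinate shows that $\gamma$ is admissible.

Suppose $\gamma\notin\mathcal C$. The old vectors sum to zero, so the first coordinate and (10) give

$$\Big\|\sum_{i\text{ old}}c_i(S)\,x_i/\bar c_i\Big\|_1\ge\Lambda$$

for every $S$ in the support. But the expectation of the left side is at most $\sum_i\|x_i\|_1<\Lambda$, a contradiction.

So $\gamma\in\mathcal C$, and (9) forces $c(S)=\gamma$ throughout the support. The old items then form an exact distribution of their own, with batch size $k-\sum_l\gamma_l\le3$. By Lemma 9, a batch containing an inner arc needs three old items. Hence $\gamma=(1,\dots,1)$. ∎

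*Proof (Theorem 1).* For $k=1$, an exact distribution exists precisely when all $x_i$ are positive multiples of one vector. Proposition 2 handles $k=2$. Proposition 3 and Lemma 5 give hardness in case 3, and appending zero coordinates extends each hardness result to larger $d$.

For membership in ∃ℝ, use one variable for each of the at most $n^k$ probabilities. Add variables $\pi_i$ subject to $\pi_i\sum_Sp(S)c_i(S)=1$. Substituting $\pi_i$ for $1/\bar c_i$ in (1) turns any rational upper bound on the variance into a polynomial inequality of polynomial size. ∎

### A.7 Universality

*Proof (Theorem 6).* After a rational rescaling, assume $W\subseteq[-1/2,1/2]^m$. We store a number $\xi\in[-1/2,1/2]$ as a variable $X=8(1+\xi)$, with the constraint $X\le12$. The equations

$$X+X'=16,\quad XR=64,\quad X'R'=64,\quad 2M=R+R',\quad MM'=64,\quad X''+M'=16 \tag{11}$$

determine all their new variables as rational functions of $\xi$ with values in $[4,16]$. They give $M=8/(1-\xi^2)$ and $X''=8(1+\xi^2)$, so $X''$ stores $\xi^2$. Products follow from

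$$\xi\xi'=\Big(\frac{\xi+\xi'}2\Big)^2-\Big(\frac{\xi-\xi'}2\Big)^2,$$

in which all intermediate values stay in $[-1/2,1/2]$.

Store the square of every coordinate, and every nonconstant monomial in the description of $W$. The constraints defining $W$ are now linear in the stored variables. This gives an inversion system whose solutions correspond to the points of $W$, by rational maps without poles in both directions.

Apply Proposition 3(a). Since $W$ is nonempty, the optimal distributions are the exact ones, and they form a set homeomorphic to $W$. Finally, the variable $X$ storing a coordinate is the first factor of an inversion. By (8), it equals $84\,\bar c_h/\bar c_f-64$ for two arcs of that inversion's first hexagon. ∎

*Proof (Corollary 7).* For (a), define $W=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a rational isolating interval.

For (b), take the points $\xi\ge0$ with $\sum_l\xi_l=1$ and $\prod_{l\in F}\xi_l=0$ for every non-face $F$ of the complex.

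For (c), use (11) to encode $\xi_0=1/2$ and $\xi_{l+1}=\xi_l^2$ for $l<m$, and add the inequality $\xi_m\ge0$. The system has $O(m)$ constraints of bounded size, so $n=O(m)$. Its unique solution has $\xi_m=2^{-2^m}$. In normal form the added inequality reads $\bar X_m\le12$, with slack $8\cdot2^{-2^m}$. Its petal therefore has probability $8\cdot2^{-2^m}/Z\in(0,2^{-2^m})$.

For (d), replace that inequality by $\xi_m=0$. The system now has no solution, so the infimum is positive by Proposition 3(b).

To bound it from above, keep the values from (c), except that $M'=X''=8$ in the last copy of (11). All constraints then hold apart from the last inversion $MM'=64$, which has error $\delta=O(2^{-2^m})$. Define $p=\omega/Z\in\mathcal Q_{n,3}$ by the formulas of Section A.4.

In the verification of exactness, the inversion was used only in the last two identities of (8). These now hold up to $O(\delta)$, and their right sides are bounded above and below by positive constants. So every scale is within $O(Z\delta)$ of the value that gives zero error. Hence

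$$\operatorname{Var}(p)=O\big(Z^2\delta^2\max_i\|e_i\|^2\big)=m^{O(1)}\,2^{-2^{m+1}},$$

which is less than $2^{-2^m}$ for large $m$. ∎
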